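# On the Limits and the Complexity of Sequential Optimality Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential optimality conditions describe the limit points of nonlinear programming algorithms when no constraint qualification is assumed. We consider all necessary conditions for $C^r$ problems ($r$ finite) that are certified by the behavior of the data along an Approximate KKT sequence. Each of them accepts a nonstationary point of a half-plane, fails to imply KKT under Abadie's constraint qualification, and is hard for the existential theory of the reals on polynomial problems of fixed degree. The Approximate KKT and Approximate Gradient Projection conditions are complete for this class. Using the PCP theorem, we also prove that every constraint qualification implied by cone continuity is coNP-hard to verify for polynomial constraints. In contrast, the constant rank of the subspace component can be verified in randomized polynomial time.

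**Key words:** Nonlinear Programming, Sequential Optimality Conditions, Constraint Qualifications, Computational Complexity.

**AMS Subject Classification:** 90C30, 90C46, 90C60, 68Q17.

## 1 Introduction

This paper concerns how strong a sequential optimality condition can be, and how difficult it is to verify.

Solvers stop when the Karush-Kuhn-Tucker (KKT) conditions hold approximately, usually without examining any constraint qualification (CQ). Andreani, Haeser and Martínez [3] gave a basis for this practice: every local minimizer satisfies the Approximate KKT (AKKT) condition. They compared AKKT with the Approximate Gradient Projection (AGP) condition of [21], and they set the goal of making such conditions as strong as possible.

Many refinements followed, among them the complementary (CAKKT), positive and second-order conditions of [9, 2, 5] and the condition tailored to Augmented Lagrangian methods in [4]. Increasingly weak CQs were found under which these conditions imply KKT [6, 7, 8].

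Two questions arise. Can this process end in a condition that guarantees stationarity with respect to the feasible set? And, since necessary conditions are used because optimality is difficult to test, are they, or the CQs that accompany them, any easier to test?

An example or a hardness proof for one condition settles neither question, because the next condition may escape it. For instance, we will see that the Constant Positive Linear Dependence (CPLD) qualification is hard to verify, while the weaker Constant Rank of the Subspace Component (CRSC) is easy. Our main results therefore concern whole classes of conditions.

- Every sequential optimality condition, in the sense of Definition 2.1, accepts a nonstationary point of a half-plane. None implies KKT under Abadie's CQ.
- Every such condition is hard for the existential theory of the reals, and hence NP-hard. This holds for a linear objective and one polynomial constraint of fixed degree that describes a half-space.
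- Every CQ implied by cone continuity, or by pseudonormality, is coNP-hard to verify for polynomial constraints. Every CQ implied by Abadie's is $\Pi_2^p$-hard.
- A polynomial-time necessary condition that implies AKKT, sequential or not, would solve P-matrix linear complementarity problems in polynomial time.

The closest earlier results are of two kinds. First, particular sequential conditions are known not to imply KKT under Abadie's CQ [7, 8], and central paths are known to converge to points that are not minimizers [11]. Second, it is hard to recognize local minimizers [23] and to decide the existence of critical points [1]. The practical difficulty of checking CQs motivates the genericity theorems of [16]. We are not aware of earlier complexity results for sequential conditions or for weak CQs. Borrowed techniques are credited where they are used.

Section 2 treats sequential conditions. Section 3 treats constraint qualifications and other punctual conditions. Section 4 summarizes the results and their scope.

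**Notation.**

- $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_F$ is the Frobenius norm.
- A *form* is a homogeneous polynomial. It is *positive definite* if it is positive away from the origin.
- A *polynomial instance* consists of polynomial data and a rational feasible point. Polynomials are lists of monomials with rational coefficients and exponents written in unary.
- $\exists\mathbb R$ is the class of decision problems reducible to the truth of an existential sentence over the reals, and $\forall\mathbb R$ is the class of their complements. One has $\mathrm{NP}\subset\exists\mathbb R$.
- Hardness refers to polynomial-time many-one reductions.

## 2 Sequential conditions

Our problem is

$$\text{Minimize } f(x)\ \text{ subject to } h(x)=0,\ g(x)\le 0, \tag{1}$$

with continuously differentiable $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$. Given a feasible point $x^*$, define

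$$K(x)=\Big\{\sum_j\lambda_j\nabla h_j(x)+\sum_{i:\,g_i(x^*)=0}\mu_i\nabla g_i(x)\ \Big|\ \lambda_j\in\mathbb R,\ \mu_i\ge0\Big\}.$$

The point $x^*$ is KKT if $-\nabla f(x^*)\in K(x^*)$. A sequence $x^k\to x^*$ is an *AKKT sequence* if the distance from $-\nabla f(x^k)$ to $K(x^k)$ tends to zero. The point $x^*$ satisfies AKKT if such a sequence exists. The polar of $K(x^*)$ is the *linearized cone*, and Abadie's CQ says that it equals the tangent cone of the feasible set.

**Definition 2.1.** Let $r\ge1$ be an integer. A *sequential optimality condition of order $r$* is a rule that, for each problem (1) with $C^r$ data and each feasible $x^*$, declares some sequences $x^k\to x^*$ to be *certificates*. We require:

- **(S1)** Every local minimizer has a certificate.
- **(S2)** Every certificate is an AKKT sequence.
- **(S3)** Let $\{x^k\}$ be a certificate for one problem. Suppose that a second problem has the same values and derivatives up to order $r$ at $x^*$, and the same data in a neighborhood of $x^k$ for all large $k$. Then a tail of $\{x^k\}$ is a certificate for the second problem.

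A point *satisfies* the condition if it has a certificate.

The rule may use any local information at the points $x^k$, and it need not be computable. AKKT, AGP, CAKKT and the positive condition of [2] have order 1. The condition of [5] has order 2. The variants AKKT($I$), L-AGP and C-AGP of [3] require additional structure of the constraints and are discussed in Theorem 2.2.

### 2.1 Every sequential condition accepts nonstationary points

The idea is to construct a second problem for which the point is a minimizer, and whose AKKT sequences all lie in a region where the two problems agree.

**Lemma 2.1.** *Let $G(\tau,y)$ be a form of degree $d>r$ on $\mathbb R\times\mathbb R^N$. Assume that $G(1,\cdot)$ has a strict local minimizer $y^*$ with $G(1,y^*)>0$. Let $j\in\{1,2\}$. Then the origin satisfies every sequential optimality condition of order $r$ for the problem*

$$\text{Minimize } -t\ \text{ subject to } G(t^j,y)\le0. \tag{2}$$

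*Proof.* Put $H(z)=G(1,y^*+z)$. There exists $\delta>0$ such that

$$H(z)>H(0)\quad\text{and}\quad\nabla H(z)\notin\{-\nu z\mid\nu\ge0\}\qquad\text{for }0<\|z\|\le\delta. \tag{3}$$

The second assertion follows by an argument of Milnor [22]. If it failed arbitrarily near $0$, the curve selection lemma [15] would give a nonconstant analytic arc $z(\sigma)$, with $z(0)=0$, along which $\nabla H=-\nu z$ and $\nu\ge0$. For small $\sigma>0$ we would have $(H\circ z)'=-\nu z^Tz'\le0$, contradicting strict minimality.

Choose $H(0)<c_0<c_1<\min_{\|z\|=\delta}H(z)$. Let $\alpha$ be a smooth nondecreasing function that is the identity on $(-\infty,c_0]$ and equals a constant $c$ on $[c_1,\infty)$. Define $\hat H=\alpha\circ H$ on the ball $\|z\|\le\delta$, and $\hat H=c$ outside it. Then $\hat H$ is smooth and positive.

Choose $\eta\in(0,\delta)$ such that $H<c_0$ for $\|z\|\le\eta$. Let $B(\rho)=\rho^d\theta(\rho)$, where $\theta$ is smooth, nondecreasing, zero on $[0,\eta]$, positive on $(\eta,\infty)$ and equal to 1 on $[\delta,\infty)$. Define

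$$\tilde H(z)=\hat H(z)+B(\|z\|).$$

The only critical point of $\tilde H$ is $0$. Indeed, for $0<\|z\|\le\eta$ its gradient is $\nabla H(z)\ne0$. For $\|z\|>\eta$ we have $B'(\|z\|)>0$, so a critical point would make $\nabla\hat H(z)$ a negative multiple of $z$. This is excluded by (3).

Writing $z=y-\tau y^*$, define

$$\tilde G(\tau,y)=\begin{cases}\tau^d\tilde H(z/\tau),&\tau>0,\\ c|\tau|^d+\|z\|^d,&\tau\le0.\end{cases}$$

The second formula is valid everywhere outside the closed cone $\|z\|\le\delta\tau$. Hence $\tilde G$ is $C^{d-1}$ away from the origin. It is positively homogeneous of degree $d$, so it is $C^{d-1}$ everywhere, and its derivatives up to order $d-1$ vanish at the origin. Moreover:

(a) $\tilde G>0$ away from the origin;

(b) $\tilde G=G$ on the open cone $W=\{\|z\|<\eta\tau\}$;

(c) $\nabla_y\tilde G$ vanishes only on the line $z=0$, and $\partial_\tau\tilde G<0$ on the part of this line where $\tau<0$.

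Replace $G$ by $\tilde G$ in (2). By (a), the origin is the only feasible point. By (S1), it has a certificate $(t_k,y^k)$. Put $v^k=(t_k^j,y^k)$. By (S2), there are $\mu_k\ge0$ such that

$$\mu_k\,j\,t_k^{j-1}\,\partial_\tau\tilde G(v^k)\to1,\qquad\mu_k\nabla_y\tilde G(v^k)\to0.$$

Thus $v^k\ne0$ for large $k$, and $\|\nabla_y\tilde G(v^k)\|/|\partial_\tau\tilde G(v^k)|\to0$.

By homogeneity and (c), every limit point of $v^k/\|v^k\|$ lies on the line $z=0$. It cannot have $\tau<0$. For $j=1$ this is because $\partial_\tau\tilde G(v^k)>0$ for large $k$, and for $j=2$ it is because $t_k^2\ge0$.

Therefore $v^k\in W$ for large $k$. By (b) and (S3), a tail of the sequence is a certificate for (2). $\square$

Replacing $G$ by an odd power preserves both the feasible set and the hypothesis on $y^*$. The next two examples therefore extend to every order $r$.

**Counter-example 2.1.** No sequential optimality condition implies stationarity.

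Consider

$$\text{Minimize } -t\ \text{ subject to } s(2s^2-9st+12t^2)\le0.$$

The quadratic factor is positive definite, so the feasible set is the half-plane $s\le0$. The objective decreases at unit rate along its boundary. For $t=1$ the constraint has derivative $6(s-1)(s-2)$, so $s=2$ is a strict local minimizer, with value 4. By Lemma 2.1, the origin satisfies every sequential optimality condition of order 1 or 2.

**Counter-example 2.2.** No sequential optimality condition implies KKT under Abadie's CQ.

Consider

$$\text{Minimize } -t\ \text{ subject to } t^8+t^4s^2-s^4\le0.$$

The feasible set is $s^2\ge\frac{1+\sqrt5}{2}t^4$. Its tangent cone at the origin is $\mathbb R^2$, so Abadie's CQ holds. The origin is not KKT, because the constraint gradient vanishes there. However, Lemma 2.1 applies for $r\le3$, with $j=2$, $G(1,s)=1+s^2-s^4$ and $y^*=0$.

### 2.2 Every sequential condition is hard to decide

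We use two known facts.

**(F1)** It is $\exists\mathbb R$-complete to decide whether a system of quadratic equations with integer coefficients has a solution in the unit ball [25].

**(F2)** There is an integer $\gamma$ with the following property. If a nonempty set $S\subset[0,\infty)$ is defined by an existential formula of length $L$, then $\inf S=0$ or $\inf S\ge2^{-2^{L^\gamma}}$.

Fact (F2) follows from quantifier elimination [12, Theorem 14.16] and Cauchy's root bound. Indeed, $\inf S$ is a root of a nonzero integer polynomial whose coefficients have at most exponentially many bits.

To apply Lemma 2.1, we must convert solvability into the existence of a *strict* local minimizer. The proof below combines the deformation used in the critical point method [12] with repeated squaring, which is used for a related purpose in [26].

**Lemma 2.2.** *From a system as in (F1) one can compute, in polynomial time, a quartic form $q(t,w)$ with $q\ge-t^4/4$ such that:*

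*(i) if the system has no solution in the ball, then $q$ is positive definite;*

*(ii) otherwise, $q(1,\cdot)$ has a strict local minimizer with negative value.*

*Proof.* We first make the solution set finite. Add a slack variable and the equation $\|u\|^2=1$, and let $\varphi(u)$ be the sum of the squares of all the equations. This quartic is coercive. By (F2), we can compute $k$ of polynomial magnitude such that $\varepsilon=2^{-2^k}$ is smaller than $\min\varphi$ in case (i).

Put $\varphi_\varepsilon(u)=\varphi(u)+\varepsilon\sum_iu_i^6$ and consider

$$\nabla\varphi_\varepsilon(u)=0,\qquad\varphi_\varepsilon(u)+z^2=\varepsilon. \tag{4}$$

In case (i), this system has no real solution. In case (ii), $\min\varphi_\varepsilon\le\varepsilon$, so a minimizer gives a solution. There are only finitely many solutions, because $\partial_i\varphi_\varepsilon$ equals $6\varepsilon u_i^5$ plus terms of lower degree. Every real solution satisfies $\|u\|^2\le2$ and $|z|\le1$.

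Represent $\varepsilon$ by variables satisfying $\varepsilon_0=1/2$ and $\varepsilon_{i+1}=\varepsilon_i^2$. Introduce a variable for each monomial in $u$ of degree between 2 and 6. Then (4) becomes a quadratic system in some number $N$ of unknowns, each bounded by 8 at every real solution. Add one more unknown, call the whole vector $w'$, and add the equation $\|w'\|^2=64N$.

Homogenize these equations to degree 2 with a variable $t$, and let $q_0(t,w')$ be the sum of their squares. Then $q_0(0,w')\ge\|w'\|^4$. In case (ii), $q_0(1,\cdot)$ has a finite nonempty zero set. In case (i), (F2) gives

$$q_0(1,\cdot)\ge2^{-2^\ell} \tag{5}$$

for a computable $\ell\ge1$ of polynomial magnitude.

Next, we lower the minimum by a very small amount. Put $y_0=1/4$ and

$$\psi(y_1,\dots,y_\ell)=\sum_{i=1}^\ell e_i^2+y_\ell^4-\frac{y_\ell^2}{16},\qquad e_i=y_i-y_{i-1}^2.$$

The quartic part of $\psi$ is $\sum_{i=1}^\ell y_i^4$, so $\psi$ attains its minimum. This minimum is negative, as is seen at $y_i=a_i:=4^{-2^i}$.

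Suppose that $\psi(y)<0$, and put $E=\|e\|$. Then $E\le1/32$ and $E\le|y_\ell|/4$. By induction, $|y_i|\le1/4$, and consequently

$$|y_i-a_i|\le\tfrac12|y_{i-1}-a_{i-1}|+E.$$

Hence $|y_\ell-a_\ell|\le2E\le|y_\ell|/2$, so $|y_\ell|\le2a_\ell$. This proves

$$-a_\ell^2/4\le\min\psi<0. \tag{6}$$

At the same points, with the convention $d_0=0$,

$$d^T\nabla^2\psi\,d=2\sum_i(d_i-2y_{i-1}d_{i-1})^2-4\sum_ie_id_{i-1}^2+\big(12y_\ell^2-\tfrac18\big)d_\ell^2\ \ge\ \big(\tfrac12-\tfrac18-\tfrac18\big)\|d\|^2.$$

Thus every global minimizer of $\psi$ is a strict local minimizer.

Finally, let $w=(w',y)$ and $q(t,w)=q_0(t,w')+t^4\psi(y/t)$. Then $q(0,w)>0$ for $w\ne0$, and $q\ge-t^4/4$ by (6). Assertion (i) follows from (5) and (6). For (ii), combine a zero of $q_0(1,\cdot)$ with a minimizer of $\psi$. $\square$

**Theorem 2.1.** *Let $\kappa$ be the least odd integer with $5\kappa>r$. Every sequential optimality condition of order $r$ is $\exists\mathbb R$-hard to decide. This holds for instances with a linear objective and a single inequality constraint of degree $5\kappa$ whose feasible set is a half-space.*

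*Proof.* Take $q$ from Lemma 2.2 and define

$$g(t,s,w)=s\,\big[3s^4-10s^2t^2+15t^4+15q(t,w)\big]. \tag{7}$$

The instance is to minimize $-t$ subject to $g^\kappa\le0$, with $x^*=0$. The bracket in (7) is at least $3s^4-10s^2t^2+\frac{45}4t^4$, which is positive when $s\ne0$. So the feasible set is $s\le0$. Also,

$$\partial_sg=15\big[(s^2-t^2)^2+q(t,w)\big]. \tag{8}$$

In case (i), the form (8) is positive definite. By homogeneity, $|\partial_tg|\le C\,\partial_sg$ everywhere for some $C$, and the same inequality holds for $g^\kappa$. An AKKT sequence would require $\mu_k\partial_t(g^\kappa)\to1$ and $\mu_k\partial_s(g^\kappa)\to0$, which is impossible. By (S2), the condition fails.

In case (ii), let $w^*$ be the strict local minimizer and let $q^*<0$ be its value. Then

$$g(1,s,w)=\phi(s)+15s\,\big(q(1,w)-q^*\big),\qquad\phi'(s)=15\big[(s^2-1)^2+q^*\big].$$

The derivative $\phi'$ changes from negative to positive at $s^*=(1+\sqrt{-q^*})^{1/2}$. Since $s^*>0$, the point $(s^*,w^*)$ is a strict local minimizer of $g(1,\cdot,\cdot)$ with positive value. By Lemma 2.1, applied to $G=g^\kappa$, the condition holds. $\square$

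For the usual conditions, this lower bound is exact.

**Theorem 2.2.** *Deciding AKKT, AKKT($I$), AGP, L-AGP or CAKKT on polynomial instances is $\exists\mathbb R$-complete. Deciding C-AGP is $\exists\mathbb R$-hard. The index sets that define the variants are part of the input.*

*Proof.* Theorem 2.1, with $\kappa=1$, gives the hardness of AKKT, AGP and CAKKT. L-AGP and C-AGP coincide with AGP when no constraint is designated as linear or convex.

AKKT($I$) additionally requires $g_i(x^k)<0$ for $i\in I$. In (7), the set $I=\{1\}$ has the Sufficient Interior Property of [3]. In case (i), AKKT($I$) fails because AKKT fails. In case (ii), put $\bar x=(1,s^*,w^*)$. Euler's identity gives $\nabla g(\bar x)=5g(\bar x)(1,0,0)$. Since $g$ has odd degree, $-\bar x/k$ is a strictly feasible AKKT sequence.

For membership, each of the first five conditions says that a certain existential formula $\Phi(\varepsilon)$ is true for all $\varepsilon>0$. The formula asserts the existence of a point within $\varepsilon$ of $x^*$, with multipliers, for which the required sign conditions hold and the residuals are at most $\varepsilon$. For AGP and L-AGP, the projection is onto a polyhedron and is described by its KKT system.

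The formula has polynomial length and is monotone in $\varepsilon$. By (F2), it suffices to test one value $\varepsilon=2^{-2^k}$, with $k$ of polynomial magnitude. This value is defined by $k$ squaring equations. $\square$

The last step is the elimination of an infinitesimal quantifier, as in [18]. The next theorem shows that NP-hardness persists at a fixed stopping tolerance.

**Theorem 2.3.** *Fix $r$. Among instances of the kind described in Theorem 2.1, it is NP-hard to distinguish the following cases:*

*(i) the KKT residual $\|\nabla f(x)+\mu\nabla g(x)\|$ is at least $1/\sqrt2$ for every $x$ and every $\mu\ge0$, where $\|\nabla f\|=1$;*

*(ii) the origin satisfies every sequential optimality condition of order $r$.*

*Proof.* It is NP-complete to decide whether an integer system $Av=b$ has a solution $v\in\{-1,1\}^n$. Put $\eta=1/(4+4\|A\|_F^2)$ and

$$q_0=\sum_i(w_i^2-t^2)^2+t^2\|Aw-tb\|^2,\qquad q=q_0-\eta t^4/4. \tag{9}$$

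If a solution exists, then $q$ satisfies assertion (ii) of Lemma 2.2.

Suppose that no solution exists. We claim that $q_0\ge\eta t^4$. Otherwise $q_0(1,w)<\eta$ for some $w$. A nearest sign vector $v$ satisfies $|w_i-v_i|\le|w_i^2-1|$, so

$$\|Av-b\|<(1+\|A\|_F)\sqrt\eta<1.$$

By integrality $Av=b$, a contradiction.

It follows that $q\ge q_0/2+\eta t^4/4$. Define $g$ by (7). Applying $a^4\le2(a^2-t^2)^2+2t^4$ to each coordinate $a$ of $x=(t,s,w)$, we obtain

$$\|x\|_\infty^4\le(4+8/\eta)\,\partial_sg(x).$$

Therefore $|\partial_tg|\le C\,\partial_sg$, where $C$ is $4+8/\eta$ times the sum of the absolute values of the coefficients of $\partial_tg$.

Use the constraint $\hat g=g(t,Cs,w)^\kappa$, which is computable in polynomial time. If no solution exists, then $|\partial_t\hat g|\le\partial_s\hat g$. With $a=\mu\,\partial_t\hat g$, the squared residual is at least $(1-a)^2+a^2\ge1/2$. If a solution exists, Lemma 2.1 applies as in Theorem 2.1. $\square$

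### 2.3 Every closed semialgebraic cone arises from AKKT

On a half-space, a nonzero linear objective whose gradient is parallel to the boundary has no stationary point. Nevertheless, AKKT can accept any prescribed closed semialgebraic cone of such objectives, if auxiliary variables are allowed.

**Theorem 2.4.** *Let $Z\subset\mathbb R^n$ be a nonempty closed semialgebraic cone, not necessarily convex. There is a real quintic form $g(s,t,x,w)$, with $\{g\le0\}=\{s\le0\}$, such that the origin satisfies AKKT for*

$$\text{Minimize } -v^Tx\ \text{ subject to } g(s,t,x,w)\le0$$

*if and only if $v\in Z$.*

*Proof.* By the finiteness theorem [15], $Z\cap\{\|x\|=1\}$ is a finite union of sets defined by non-strict polynomial inequalities. Introducing squared slacks shows that it is the projection of a compact real algebraic set $V$, with coordinates $(x,w)$. After adding variables for monomials and one more slack, we may define $V$ by quadratic equations that include $\|x\|^2=1$ and $\|w\|^2=R$.

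Homogenize these equations with $t$, and let $q(t,x,w)$ be the sum of their squares. Then $q\ge(\|x\|^2-t^2)^2$. The zeros of $q$ other than the origin are the points $t(1,x',w')$ with $t\ne0$ and $(x',w')\in V$. Define

$$g=s\,\big[3s^4-10s^2\|x\|^2+15\|x\|^4+15q+(s-t)^4\big].$$

The bracket is positive when $s\ne0$, and

$$\partial_sg=15\big[(s^2-\|x\|^2)^2+q\big]+(s-t)^3(5s-t).$$

The first term is at least $\frac{15}2(s^2-t^2)^2$. The second is negative only when $1/5<s/t<1$. In that range its absolute value is at most $4(s^2-t^2)^2$, so $\partial_sg>0$.

Outside that range both terms are nonnegative. They vanish together only at the origin and at the points $t(1,1,x',w')$ with $(x',w')\in V$. At these points $\nabla q=0$, and

$$\nabla g=(0,\,0,\,40t^4x',\,0).$$

In particular, $\nabla g\ne0$ away from the origin. By homogeneity and compactness of the unit sphere, AKKT holds for $v\ne0$ exactly when $(0,0,v,0)$ is a positive multiple of $\nabla g$ at some point. This happens exactly when $v\in Z$. The case $v=0$ is immediate. $\square$

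## 3 Punctual conditions

A *constraint qualification* is a property of the constraints at $x^*$ that guarantees KKT for every smooth objective having a local minimizer at $x^*$. We recall three of them.

- **CRSC** [6]. Let $J$ be the set of active indices $i$ with $-\nabla g_i(x^*)\in K(x^*)$. The gradients of $h_1,\dots,h_m$ and of $g_i$, $i\in J$, have constant rank near $x^*$.
- **Cone continuity (CCP)** [7]. The mapping $x\mapsto K(x)$ is outer semicontinuous at $x^*$. This is the weakest property under which AKKT implies KKT for all objectives.
- **Pseudonormality** [14]. If $\mu\ge0$ is supported on the active indices and the gradient of $\lambda^Th+\mu^Tg$ vanishes at $x^*$, then $\lambda^Th+\mu^Tg\le0$ near $x^*$.

Linear independence, Mangasarian-Fromovitz, constant rank and CPLD all imply CRSC, and CRSC implies CCP [6, 7].

### 3.1 CRSC can be verified efficiently

**Theorem 3.1.** *On polynomial instances, CPLD is coNP-hard to verify. In contrast, CRSC and "KKT or not-CRSC" can be decided in randomized polynomial time with one-sided error.*

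*Proof.* It is NP-complete to decide whether some $n$ of the given vectors $a_1,\dots,a_m\in\mathbb Q^n$, $m\ge n$, are linearly dependent [20]. Consider the equality constraints

$$h_i(x)=a_i^Tx+\tfrac12\sum_{j=1}^ni^{\,j-1}x_j^2,\qquad i=1,\dots,m.$$

For equality constraints, CPLD at the origin requires every set of gradients that is dependent there to remain dependent nearby.

At $x=(\tau,\dots,\tau)$, the determinant of any $n$ gradients is a polynomial in $\tau$ whose leading coefficient is a nonzero Vandermonde determinant. So any $n$ gradients are independent for small $\tau\ne0$. Larger sets are always dependent. Hence CPLD holds exactly when no $n$ of the vectors $a_i$ are dependent.

The KKT conditions and the set $J$ are determined by linear programming. Let $\rho$ be the rank at $x^*$ of the gradients that appear in CRSC. Then CRSC holds exactly when all their minors of order $\rho+1$ vanish near $x^*$, and hence identically.

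If the data have degree at most $D$, these minors have degree at most $nD$. Compute the rank at a random point of $\{1,\dots,2nD\}^n$. It never exceeds $\rho$ when CRSC holds. Otherwise it exceeds $\rho$ with probability at least $1/2$, by the Schwartz-Zippel lemma [27]. $\square$

### 3.2 Every sufficiently weak constraint qualification is hard to verify

Theorem 3.1 suggests looking for a tractable CQ weaker than CCP or pseudonormality. We now show that every such CQ is coNP-hard.

**Lemma 3.1.** *Consider constraints in variables $(t,\zeta,\theta)$, where $\theta$ may be absent, and assume that the origin is feasible. Let $\zeta^*$ be a vertex of a polytope $\Pi$, and let $N$ be an open neighborhood of $\zeta^*$. Assume that:*

*(i) every feasible point satisfies either $(t,\zeta)=0$, or $t>0$ and $\zeta/t\in\Pi\setminus N$;*

*(ii) $(1,\zeta^*,0)$ belongs to the linearized cone at the origin.*

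*Then no constraint qualification holds at the origin.*

*Proof.* Choose an affine function $\ell\ge0$ on $\Pi$ whose only zero in $\Pi$ is $\zeta^*$. By compactness, $\ell\ge\beta$ on $\Pi\setminus N$ for some $\beta>0$. The linear function $f=t\,\ell(\zeta/t)-\beta t$ is nonnegative on the feasible set, so the origin minimizes it. Since $f(1,\zeta^*,0)=-\beta<0$, assumption (ii) shows that the origin is not KKT. $\square$

We need the following consequence of the PCP and parallel repetition theorems [10, 24]. A *Label Cover* instance consists of a bipartite graph $(U,V,E)$ and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling $\sigma:U\cup V\to\Sigma$ satisfies $e=(u,v)$ if $\pi_e(\sigma(u))=\sigma(v)$.

**(F3)** For some fixed finite set $\Sigma$, it is NP-hard to distinguish instances in which some labeling satisfies every edge from instances in which every labeling satisfies at most a fraction $1/256$ of the edges.

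The encoding of such games by polytopes comes from inapproximability results for quadratic programming and norm maximization [13, 17]. We add a cubic constraint. In one case it is monotone along the cone over the polytope, and in the other it cuts off a vertex.

**Theorem 3.2.** *For polynomial instances:*

*(a) Every CQ implied by CCP is coNP-hard to verify, even when one constraint is cubic and the others are linear.*

*(b) Every CQ implied by pseudonormality is coNP-hard to verify, even when one constraint is quartic and the others are linear.*

*(c) Every CQ implied by Abadie's CQ is $\Pi_2^p$-hard to verify, even for constraints of degree at most 10.*

*Proof.* In each part we construct instances in which either the stated CQ holds at the origin or no CQ holds there.

(a) Take an instance of (F3). The variables are $t$ and $\zeta=(\xi,y,Y)$, where $\xi_u,y_v\in\mathbb R^\Sigma$ for $u\in U$, $v\in V$, and $Y_{vv'}\in\mathbb R^{\Sigma\times\Sigma}$ for $v,v'\in V$. The linear constraints are $\zeta\ge0$ and

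$$\sum_a\xi_u(a)=t,\quad\sum_by_v(b)=t,\quad\sum_{b'}Y_{vv'}(b,b')=y_v(b),\quad\sum_{a:\,\pi_e(a)=b}\xi_u(a)=y_v(b). \tag{10}$$

The last equation is imposed for each edge $e=(u,v)$ and each label $b$.

Let $C$ be the resulting cone and let $\Pi$ be its section at $t=1$. Then $\Pi$ lies in the unit cube. Every nonzero point of $C$ is a positive multiple of some $(1,\zeta)$ with $\zeta\in\Pi$.

Put $\omega_v=\deg(v)/|E|$ and define

$$|y|^2=\sum_v\omega_v\|y_v\|^2,\qquad|Y|^2=\sum_{v,v'}\omega_v\omega_{v'}\|Y_{vv'}\|_F^2,$$

$$T(y,Y,\bar y)=\sum_{v,v'}\omega_v\omega_{v'}\,y_v^TY_{vv'}\bar y_{v'}.$$

By the Cauchy-Schwarz inequality, $|T(y,Y,\bar y)|\le|y|\,|Y|\,|\bar y|$. The nonlinear constraint is

$$g(t,\zeta)=4T(y,Y,y)-t\big(t^2+|y|^2+|Y|^2\big)\le0.$$

Since $\nabla g(0)=0$, the linearized cone at the origin is $C$. By Farkas' lemma, $K(0)$ is the polar cone $C^\circ$.

Suppose that a labeling satisfies every edge. Let $\xi_u$ and $y_v$ be the corresponding unit vectors, and let $Y_{vv'}=y_vy_{v'}^T$. This is a zero-one point $\zeta^*$ of $\Pi$, and hence a vertex. At this point $|y|=|Y|=T(y,Y,y)=1$, so $g(1,\zeta^*)=1>0$. By Lemma 3.1, no CQ holds.

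Suppose now that every labeling satisfies at most a fraction $1/256$ of the edges. Let $\bar\zeta=(\bar\xi,\bar y,\bar Y)\in\Pi$. Choose all labels independently, with distributions $\bar\xi_u$ and $\bar y_v$. By (10), the edge $(u,v)$ is satisfied with probability $\|\bar y_v\|^2$. Therefore $|\bar y|^2\le1/256$.

The matrix $\bar Y_{vv'}$ is nonnegative with row sums $\bar y_v$, so $\|\bar Y_{vv'}\|_F\le\|\bar y_v\|$. Thus both $|\bar y|$ and $|\bar Y|$ are at most $1/16$.

Take any point $x=(t,\xi,y,Y)$, feasible or not, and put $R^2=t^2+|y|^2+|Y|^2$. With the weighted inner products associated with $|\cdot|$,

$$\begin{aligned}\nabla g(x)^T(1,\bar\zeta)={}&4\big[T(\bar y,Y,y)+T(y,\bar Y,y)+T(y,Y,\bar y)\big]\\&-R^2-2t^2-2t\big(\langle y,\bar y\rangle+\langle Y,\bar Y\rangle\big)\\ \le{}&\big(\tfrac{12}{16}-1+\tfrac4{16}\big)R^2=0.\end{aligned}$$

Hence $\nabla g(x)\in C^\circ$ for every $x$. This is also true if $\Pi$ is empty, since then $C=\{0\}$. Consequently $K(x)=K(0)$ for every $x$, and CCP holds.

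(b) Take $q$ from (9), and use the constraints $-t\le w_i\le t$ and $-q(t,w)\le0$.

If $Av=b$ has a solution $v\in\{-1,1\}^n$, then $-q(1,v)>0$. By Lemma 3.1, with $\Pi=[-1,1]^n$, no CQ holds.

Otherwise $-q\le0$ everywhere. In a nonnegative combination of the constraints whose gradient vanishes at the origin, the linear constraints cancel identically. What remains is a nonnegative multiple of $-q$. So pseudonormality holds.

(c) Given integer data $A,A',b$, consider the statement: for every sign vector $v$ there is a sign vector $v'$ with $Av+A'v'=b$. Deciding it is $\Pi_2^p$-complete. This follows from $\forall\exists$ 3-SAT [28] by writing each clause as a linear equation with two binary slack variables. Define

$$\phi(w,w')=\sum_j\big((w_j')^2-1\big)^2+\|Aw+A'w'-b\|^2-\|A\|_F^2\sum_i(w_i^2-1)^2,$$

and use the constraints

$$-t\le w_i\le t,\qquad-t^2\le\theta_j\le t^2,\qquad t^{10}\phi(w/t,\theta/t^2)\le0.$$

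The last function is a polynomial of degree at most 10 with zero gradient at the origin. The linearized cone is therefore $\{|w_i|\le t,\ \theta=0\}$.

Suppose that the statement is true. Given $w\in[-1,1]^n$, take a nearest sign vector $v$ and a corresponding $v'$. Since $|w_i-v_i|\le|w_i^2-1|$, we have $\phi(w,v')\le0$. The curve $(t,tw,t^2v')$, $t\ge0$, is feasible and has tangent $(1,w,0)$. So Abadie's CQ holds.

If the statement fails at $v$, then $\phi(v,w')>0$ for all $w'$. By compactness, $\phi(w,w')>0$ whenever $w$ is near $v$ and $\|w'\|_\infty\le1$. By Lemma 3.1, no CQ holds. $\square$

**Corollary 3.1.** *For any sequential optimality condition, consider the weakest property of the constraints under which it implies KKT for all objectives. This property is coNP-hard to verify on polynomial instances, and it is not implied by Abadie's CQ.*

*Proof.* The property is a CQ by (S1), and it is implied by CCP by (S2). Apply Theorem 3.2(a) and Counter-example 2.2. $\square$

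### 3.3 Conditions that imply AKKT

One may still hope for an easy necessary condition that implies AKKT but is not sequential. Theorem 2.1 cannot extend to all such conditions unless $\exists\mathbb R=\forall\mathbb R$. Indeed, local minimality is one of them, and it belongs to $\forall\mathbb R$ by the argument of Theorem 2.2. We prove a weaker obstruction that does apply to all of them.

**Lemma 3.2.** *Let $F:\mathbb R^N\to\mathbb R^N$ be a cubic polynomial map with a unique zero $y^*$. Assume that its Jacobian is everywhere nonsingular and that its cubic part vanishes only at $0$. Let $b$ be an affine function, and consider the polynomial problem*

$$\text{Minimize } -t\ \text{ subject to } g(t,y):=t^6\|F(y/t)\|^2+t^7b(y/t)\le0.$$

*If $b(y^*)>0$, the origin is a local minimizer. If $b(y^*)<0$, it does not satisfy AKKT.*

*Proof.* The sextic form $E=t^6\|F(y/t)\|^2$ vanishes exactly on the line $\mathcal L$ spanned by $(1,y^*)$. Outside $\mathcal L$ we have $\nabla_yE\ne0$. For $t\ne0$ this follows from nonsingularity of the Jacobian, and for $t=0$ it follows from Euler's identity.

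Let $b(y^*)>0$, and suppose that feasible points $x^k=(t_k,y^k)\to0$ have $t_k>0$. Dividing the constraint by $\|x^k\|^6$ shows that all their limit directions lie in $\mathcal L$. So $y^k/t_k\to y^*$, and $g(x^k)>0$ for large $k$. This contradiction proves local minimality.

Let $b(y^*)<0$, and suppose that $\{x^k\}$ is an AKKT sequence. Then, for large $k$,

$$\partial_tg(x^k)>0,\qquad\|\nabla_yg(x^k)\|=o\big(\partial_tg(x^k)\big). \tag{11}$$

Pass to a subsequence along which $x^k/\|x^k\|$ converges. If the limit is outside $\mathcal L$, then $\|\nabla_yg\|$ is bounded below by a positive multiple of $\|x^k\|^5$, while $\partial_tg=O(\|x^k\|^5)$. This contradicts (11).

Otherwise $u=y^k/t_k\to y^*$. Omit the index $k$ and put $e=\|F\|^2$. Then

$$\nabla_yg=t^5\big(\nabla e(u)+t\nabla b\big),\qquad\partial_tg+u^T\nabla_yg=6t^5e(u)+7t^6b(u).$$

Nonsingularity gives $\sqrt{e(u)}\le C\|\nabla e(u)\|$ near $y^*$. Hence

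$$|t|^5e(u)\le C'\sqrt{e(u)}\,\big(\|\nabla_yg\|+t^6\big).$$

Since $e(u)\to0$, we obtain

$$\partial_tg\le C''\|\nabla_yg\|+t^6\big(7b(y^*)+o(1)\big)\le C''\|\nabla_yg\|,$$

which again contradicts (11). $\square$

A *P-matrix* is a square matrix whose principal minors are all positive. For such a matrix $M$, the linear complementarity problem

$$z\ge0,\qquad Mz+c\ge0,\qquad z^T(Mz+c)=0 \tag{12}$$

has a unique solution [19]. We know of no polynomial-time algorithm for finding it.

**Theorem 3.3.** *Suppose that a property of polynomial instances is decidable in polynomial time, holds at every local minimizer, and implies AKKT. Then (12) can be solved in polynomial time whenever $M$ is a rational P-matrix and $c$ is rational.*

*Proof.* We may assume that the data are integers, of total length $L$. The solution $z^*$ is rational and has polynomial length. Choose a positive integer $R\ge\|z^*\|_\infty$ of polynomial length. Put

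$$Q(u)=RM(u+\mathbf 1)+c,\qquad u^*=z^*/R-\mathbf 1,\qquad w^*=Q(u^*),$$

where $\mathbf 1$ is the vector of ones. Then $u^*\in[-1,0]^n$ and $w^*\ge0$. Moreover, $w_i^*>0$ implies $u_i^*=-1$.

Let $\Lambda\ge0$ be a diagonal matrix. The determinant of $RM+\Lambda$ is multi-affine in the diagonal entries of $\Lambda$, and all its coefficients are positive integers. Each cofactor is also multi-affine, and its nonzero coefficients are minors of $RM$, up to sign. By Cramer's rule,

$$\|(RM+\Lambda)^{-1}\|\le2^{\operatorname{poly}(L)}\quad\text{uniformly in }\Lambda. \tag{13}$$

Let $D=3^k$. Taking powers componentwise, define

$$F(y_1,\dots,y_k)=\big(y_2-y_1^3,\ \dots,\ y_k-y_{k-1}^3,\ Q(y_1)+y_k^3\big).$$

The cubic part of $F$ vanishes only at $0$. Eliminating the last $k-1$ blocks of variables from its Jacobian leaves a matrix of the form $RM+\Lambda$, so the Jacobian is nonsingular.

The function $\|F\|^2$ is coercive, and its minimizers are therefore zeros of $F$. The first block $\bar u$ of a zero satisfies $Q(\bar u)+\bar u^D=0$. Since odd powers are increasing, every $u$ satisfies

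$$Q(u)+u^D=(RM+\Lambda)(u-\bar u) \tag{14}$$

for some diagonal $\Lambda\ge0$. In particular, the zero of $F$ is unique.

Define $\hat u_i=-(w_i^*)^{1/D}$ if $w_i^*>0$, and $\hat u_i=(1-D^{-1/2})u_i^*$ otherwise. The logarithms of the positive $w_i^*$ are polynomially bounded in absolute value. Thus, once $D$ exceeds a polynomial in $L$,

$$\|\hat u-u^*\|_\infty\le D^{-1/2},\qquad\|\hat u^D+w^*\|_\infty\le D^{-1/2}.$$

Applying (13) and (14) at $\hat u$ gives $\|\bar u-u^*\|\le2^{\operatorname{poly}(L)}3^{-k/2}$.

Now test the assumed property on the instance of Lemma 3.2 with $b(y)=(y_1)_i-\beta$, where $\beta$ is rational. If the property holds, then $\bar u_i\ge\beta$. If it fails, then $\bar u_i\le\beta$. Bisection therefore computes any polynomial number of digits of $\bar u$ in polynomial time. For a sufficiently large $k$, polynomial in $L$, rounding by continued fractions recovers $z^*$. $\square$

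## 4 Final remarks

Table 1 collects the complexity results for polynomial instances.

| Condition | Complexity |
|---|---|
| KKT | polynomial time |
| CRSC; "KKT or not-CRSC" | randomized polynomial time |
| CPLD | coNP-hard |
| Any CQ implied by CCP or by pseudonormality | coNP-hard |
| Any CQ implied by Abadie's CQ | $\Pi_2^p$-hard |
| AKKT, AKKT($I$), AGP, L-AGP, CAKKT | $\exists\mathbb R$-complete |
| Any condition satisfying Definition 2.1 | $\exists\mathbb R$-hard |
| Any necessary condition that implies AKKT | a polynomial-time test would solve (12) for P-matrices |

Table 1: The cost of verifying punctual and sequential conditions

Assume that NP-complete problems have no randomized polynomial-time algorithms. Then, among the specific CQs named in this paper, those that admit an efficiently verifiable weakening are exactly those that imply CRSC. We do not claim that CRSC is the weakest of all verifiable CQs.

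Our hardness results concern properties of a prescribed feasible point. Evaluating the usual stopping criteria at a given iterate remains easy, and their justification in [3] is unaffected. What the results exclude is a refinement, within Definition 2.1, that rejects all nonstationary points. The finite order in that definition matters, because the auxiliary problem of Lemma 2.1 is only finitely differentiable.

Theorem 3.3 is weaker than the other lower bounds, since it rests on the difficulty of one problem that is not known to be NP-hard. The exact complexity of separating local minimizers from points that violate AKKT remains open.
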